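\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\be}{\boldsymbol{e}}

\begin{document}

\title{Sharp Limits on Approximating the Service Rate Region of Reed-Muller Codes by Few-Symbol Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Service Rate Region (SRR) describes which concurrent demands a coded storage system can serve. For binary Reed-Muller codes with the monomial generator matrix, Ly, Soljanin, and Lalitha approximated the SRR within a factor of $2$ by the convex hull of its one-symbol projections, and Yu, Sun, and Zhang moved on to two-symbol projections. We determine how far this approach can go. In the worst case over all $\RM(r,m)$ with $m\ge r+2$, the approximation factor is exactly $4/3$ for one symbol and exactly $5/4$ for two symbols, and it stays at $5/4$ for every larger fixed number of symbols. When $m-r\ge2$ is fixed and the length $n$ grows, $\Theta(\log n)$ symbols are necessary and sufficient to shrink the two-symbol error by a constant factor, while the exact region requires $\Omega(n/\sqrt{\log n})$ symbols. For $\RM(r,2r)$, projections onto $o(n^{1/12})$ symbols remove only a vanishing fraction of the one-symbol error.
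\end{abstract}

\section{Introduction}

A coded storage system can serve a request from several different groups of servers. The request rate vectors that it can handle without overloading a server form a convex polytope, its Service Rate Region (SRR)~\cite{aktas}. This polytope has been studied for MDS codes~\cite{aktas,mds}, Hamming codes~\cite{hamming}, first-order Reed-Muller (RM) codes~\cite{kks}, and codes from Plotkin-type constructions~\cite{plotkin}. When a full description is out of reach, a natural approach is to solve the problem for a few message symbols at a time and combine the solutions by time sharing.

Two steps of this approach have been taken for high-order RM codes. Ly, Soljanin, and Lalitha~\cite{lsl} found the maximum demand of each single symbol, and showed that the resulting simplex is within a factor of $2$ of the SRR. Yu, Sun, and Zhang~\cite{ysz} showed that the simplex is exact for $m=r+1$, and proposed the convex hull of the two-symbol projections as a better inner bound in general. They also gave an allocation of total rate $13/3$ for $\RM(2,4)$, where two symbols can reach only $4$. These results place the worst-case factor of the two-symbol hull between $13/12$ and $2$. They leave open whether three, four, or more symbols would bring the factor down to $1$.

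We show that they would not. Let $m\ge r+2$, $n=2^m$ and $d=2^{m-r}$, and let $\gamma_t$ be the factor by which the hull of the $t$-symbol projections must be dilated to contain the SRR of $\RM(r,m)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give, as $r\to\infty$ and uniformly in $m$,
\[
\gamma_1=1+\frac{2-o(1)}{d+2},\qquad
\gamma_t=1+\frac{2-o(1)}{d+4}\quad\text{for } 2\le t=o(\tau),
\]
where
\begin{equation}\label{eq:tau}
\tau=\max\bigl\{r,\ \min\{d^{1/3},2^{r/6}\}\bigr\}.
\end{equation}
The upper bounds hold without the error terms for every $r$, which yields the worst-case factors $4/3$ and $5/4$. Theorem~\ref{thm:sample} shows that the range of $t$ is optimal up to a constant factor when $d$ is fixed, and up to a polynomial when $r=\Omega(m)$. Finally, Theorem~\ref{thm:exact} shows that for large $r$ the SRR has a vertex with $\Omega(2^r/\sqrt r)$ nonzero coordinates.

Our allocations develop the $\RM(2,4)$ example of~\cite{ysz}, in which a low-order symbol occupies the origin and the symbols of order $r$ avoid it. One of our constructions uses locally sparse random hypergraphs, an idea taken from integrality gaps for linear programming hierarchies~\cite{ablt,stt,cmm}. The dual question of approximating a polytope from outside by sparse inequalities was studied by Dey, Molinaro, and Wang~\cite{dmw}.

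\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$. For $T\subseteq[m]$, let $V_T\subseteq\F^m$ be the subspace of vectors supported in $T$, and let $x_T$ be the restriction of a vector $x$ to $T$. For a real function $w$ and a set $R$, put $w(R)=\sum_{x\in R}w(x)$. Unless stated otherwise, $r\ge1$ and $m\ge r+2$, so that $d=2^{m-r}\ge4$.

\subsection{The Service Rate Region and Its Few-Symbol Hulls}

The code $\RM(r,m)$ has one message symbol $s_T$ for each $T\subseteq[m]$ with $|T|\le r$, and $|T|$ is called its \emph{order}. The servers are the $n=2^m$ points of $\F^m$. Server $x$ stores $f(x)$, where $f=\sum_T s_T\prod_{i\in T}x_i$. This is the encoding used in~\cite{lsl,ysz}.

A set $R\subseteq\F^m$ is a \emph{recovery set} for $s_T$ if $\sum_{x\in R}f(x)=s_T$ for all messages. An \emph{allocation} gives a rate $\lambda_{T,R}\ge0$ to each such pair, subject to the load of every server being at most $1$:
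\[
\sum_T\sum_{R\ni x}\lambda_{T,R}\le1,\qquad\forall x\in\F^m.
\]
It serves the vector $\bl$ with $\lambda_T=\sum_R\lambda_{T,R}$. The SRR $\cS$ is the set of all vectors served by an allocation. Admitting recovery sets that are not minimal does not change $\cS$. We write $\be_T$ for the unit vectors, and $\lambda(\cT)=\sum_{T\in\cT}\lambda_T$ for a family $\cT$.

We use linear programming duality in the following form. Suppose that $w\ge0$ is a weight on the servers, and that $w(R)\ge c_T$ for every $T\in\cT$ and every recovery set $R$ for $s_T$. Then every allocation satisfies
\begin{equation}\label{eq:dual}
\sum_{T\in\cT}c_T\lambda_T\le\sum_{T\in\cT}\sum_R\lambda_{T,R}\,w(R)\le w(\F^m).
\end{equation}
Equality holds throughout exactly when every set used for a symbol $T\in\cT$ has weight $c_T$, and these sets fully load every server of positive weight.

\begin{definition}
For an integer $t\ge1$, let $\cB_t$ be the convex hull of the points of $\cS$ with at most $t$ nonzero coordinates. Its approximation factor is
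\(
\gamma_t=\gamma_t(r,m)=\min\{\gamma:\cS\subseteq\gamma\cB_t\}.
\)
\end{definition}

Since $\cS$ is closed under decreasing a coordinate, $\cB_t$ is the convex hull of the projections of $\cS$ onto $t$ symbols. In particular, $\cB_1$ is the maximal achievable simplex of~\cite{lsl}. For $\bl\ge0$, let $\varphi_t(\bl)=\min\{\gamma\ge0:\bl\in\gamma\cB_t\}$. This function is positively homogeneous and subadditive. It does not increase with $t$, and $\gamma_t=\max_{\bl\in\cS}\varphi_t(\bl)\ge1$.

\subsection{Recovery Sets of Reed-Muller Codes}

The code $\RM(r,m)$ has minimum distance $d$, and its dual is $\RM(m-r-1,m)$~\cite[Ch.~13]{ms}. If $T\subseteq P\subseteq[m]$ and $|P|>r$, then a subset of $V_P$ recovers $s_T$ if and only if it does so in the code $\RM(r,|P|)$ on $V_P$. Put $\zeta_T=2^{|T|-r}$.

\begin{lemma}[\cite{lsl}; see also {\cite[Lemmas 1 and 2]{ysz}}]\label{lem:known}
Let $m\ge r+1$.
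\begin{itemize}
\item The set $V_T$ recovers $s_T$, and every other recovery set for $s_T$ has size at least $(2-\zeta_T)2^r$. If $|T|=r$, then all $d$ cosets of $V_T$ recover $s_T$.
\item The maximum of $\lambda_T$ over $\cS$ is $\lambda_T^{\max}=\frac{d+2-2\zeta_T}{2-\zeta_T}$. This is at least $1+d/2$, and it equals $d$ when $|T|=r$.
\item Every $\bl\in\cS$ satisfies $\sum_T\lambda_T\le d+1$.
\end{itemize}
\end{lemma}

Note that $\varphi_1(\bl)=\sum_T\lambda_T/\lambda_T^{\max}$. The next lemma lets us handle all recovery sets without listing them.

\begin{lemma}\label{lem:meet}
Let $R$ be a recovery set for $s_T$.
\begin{itemize}
\item[(a)] If $T\subseteq P$ and $R\not\subseteq V_P$, then $|R\setminus V_P|\ge2^r$.
\item[(b)] If $|T|=r$ and $W$ is a subspace with $W+V_T=\F^m$, then $|R\cap W|\ge|W|/d$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose $i\notin P$ such that $R'=\{x\in R:x_i=1\}$ is nonempty. If $\deg f\le r-1$, then every monomial of $x_if$ contains $x_i$, so $\sum_{x\in R'}f(x)=0$. Thus $R'$ is the support of a nonzero word of $\RM(m-r,m)$, and $|R'|\ge2^r$.

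(b) Let $W'\subseteq W$ be a complement of $V_T$, so $|W'|=d$. The indicator of a coset of $W'$ has degree $r$ and sums to $1$ over $V_T$. Hence it also sums to $1$ over $R$. So $R$ meets each of the $|W|/d$ cosets of $W'$ in $W$.
\end{proof}

\begin{remark}
Theorem~4 of~\cite{ysz} states a formula for the projection onto any two symbols of different orders. Its allocation works when one index set contains the other, but the formula can fail otherwise. In $\RM(3,5)$, take $U=\{1,2\}$ and $T=\{3,4,5\}$, and put weight $3$ on each point of $V_U$ and weight $1$ elsewhere. Lemmas~\ref{lem:known} and~\ref{lem:meet}(b) give $12\lambda_U+10\lambda_T\le40$, which excludes the stated vertex $(2,2)$. Our $\cB_2$ is defined by the true projections, and we do not use that formula.
\end{remark}

\section{Approximation Factors of Few-Symbol Hulls for High-Order Reed-Muller Codes}

\subsection{Upper Bounds for One and Two Symbols}

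\begin{theorem}\label{thm:upper}
For all $m\ge r+2$,
\[
\gamma_1\le1+\frac{2}{d+2}\qquad\text{and}\qquad\gamma_2\le1+\frac{2}{d+4}.
\]
\end{theorem}

\begin{proof}
Fix $\bl\in\cS$ and an allocation serving it. For $|U|<r$, let $a_U$ be the rate at which $s_U$ uses $V_U$. For $|T|=r$, put $a_T=0$. For every symbol define $\beta_T=(2-\zeta_T)(\lambda_T-a_T)/d$, and set
\[
a=\sum_{|U|<r}a_U,\qquad\beta=\sum_{|T|=r}\beta_T.
\]
The load at the origin gives $a\le1$. Summing the loads of all servers and using Lemma~\ref{lem:known} gives $\sum_T\beta_T\le1$. Write
\begin{equation}\label{eq:split}
\bl=\sum_{|U|<r}a_U\be_U+\sum_{|T|=r}\beta_T\,d\be_T+\sum_{|U|<r}(\lambda_U-a_U)\be_U.
\end{equation}
We have $\varphi_1(\be_U)\le\frac2{d+2}$ and $\varphi_1(d\be_T)=1$. In the last sum $\zeta_U\le\frac12$, so $(\lambda_U-a_U)/\lambda_U^{\max}\le\beta_U\frac{d}{d+1}$. Therefore
\begin{equation}\label{eq:one}
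\varphi_1(\bl)\le\frac{2a}{d+2}+\beta+(1-\beta)\frac d{d+1}=1+\frac{2a}{d+2}-\frac{1-\beta}{d+1},
\end{equation}
which proves the first bound.

For the second bound we pair terms from the first two sums of~\eqref{eq:split}. Call $U$ and $T$, with $|U|<r=|T|$, \emph{compatible} if there is some $i\notin U\cup T$. In that case the hyperplane $x_i=0$ serves $s_U$ at rate $1+d/4$, by Lemma~\ref{lem:known} for $\RM(r,m-1)$. At the same time, the cosets of $V_T$ in $x_i=1$ serve $s_T$ at rate $d/2$. Since
\[
\be_U+d\be_T=\frac4{d+4}\Bigl(\bigl(1+\tfrac d4\bigr)\be_U+\tfrac d2\be_T\Bigr)+\Bigl(1-\frac2{d+4}\Bigr)d\be_T,
\]
we get $\varphi_2(\be_U+d\be_T)\le1+\frac2{d+4}$. So each unit of paired demand improves the estimate~\eqref{eq:one} by
\[
\Delta=\frac2{d+2}-\frac2{d+4}=\frac{4}{(d+2)(d+4)}\le\frac1{d+1}.
\]

To see how much can be paired, form a network. It has an arc of capacity $a_U$ from the source to each $U$, an arc of capacity $\beta_T$ from each $T$ to the sink, and an arc of infinite capacity from $U$ to $T$ whenever they are compatible. A finite cut has capacity $a+\beta-a(\cU)-\beta(\cT)$, for some families $\cU$ and $\cT$ with no compatible pair between them.

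We claim that $a(\cU)+\beta(\cT)\le1$. This is clear if either family is empty. Otherwise, $W=\bigcap_{U\in\cU}V_U$ satisfies $W+V_T=\F^m$ for all $T\in\cT$. By Lemma~\ref{lem:meet}(b), the average load on $W$ is at least $a(\cU)+\lambda(\cT)/d=a(\cU)+\beta(\cT)$, which proves the claim.

By the max-flow min-cut theorem, at least $a+\beta-1$ units can be paired. Hence
\[
\varphi_2(\bl)\le1+\frac{2a}{d+2}-\frac{1-\beta}{d+1}-(a+\beta-1)\Delta
=1+\frac{2a}{d+4}-(1-\beta)\Bigl(\frac1{d+1}-\Delta\Bigr)\le1+\frac2{d+4}.\qedhere
\]
\end{proof}

\subsection{Matching Lower Bounds for Many Symbols}

Our main result says that the two-symbol bound remains tight when many more symbols are allowed. Recall $\tau$ from~\eqref{eq:tau}.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for all $m\ge r+2$,
\[
\gamma_t\ge1+\frac2{d+4}-\frac\varepsilon d\quad\text{if } 1\le t\le\delta\tau,
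\qquad
\gamma_1\ge1+\frac2{d+2}-\frac\varepsilon d\quad\text{if } r\ge1/\delta.
\]
\end{theorem}

We will construct a family of symbols in which those of order $r$ can be served at total rate almost $d$ while those of lower order are served at total rate almost $1$. In every small subfamily, however, the two kinds of symbols compete for capacity. The two conditions below express these requirements.

\begin{definition}
An \emph{$(h,t,K,\eta)$-system} on a finite set $Y$ consists of a family $\cE$ of $h$-subsets of $Y$ and a family $\cI$ of subsets of $Y$ of a common size $L$, with the following properties.
\begin{itemize}
\item[(P1)] There are a random $I\in\cI$ and a random pair $(E,F)$, with $E\in\cE$ and $\emptyset\ne F\subseteq E$, such that
\[
\Pr[x_I=0]+2\Pr\Bigl[\sum_{i\in F}x_i=1\Bigr]\le1+\eta,\qquad\forall x\in\F^Y.
\]
\item[(P2)] For all $\cE'\subseteq\cE$ and $\cI'\subseteq\cI$ with $|\cE'|+|\cI'|\le t$, there is a random subspace $W\subseteq\F^Y$ such that the following hold. For each $E\in\cE'$, the projection $W\to\F^E$ is onto with probability at least $1-\eta$. If we draw $W$ and then a uniform $x\in W$, then $\Pr[x_I=0]\ge1/K$ for each $I\in\cI'$.
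\end{itemize}
\end{definition}

\begin{lemma}\label{lem:transfer}
Suppose that there is an $(h,t,K,\eta)$-system on a set of size $r+h$. Let $D=2^\sigma$ for an integer $\sigma$ with $2\le h\le\sigma\le m-r$. Then
\[
d(\gamma_t-1)\ge\frac{2D}{D+2K}-4\eta D,\qquad d(\gamma_1-1)\ge\frac{2d}{d+2}-4\eta D.
\]
\end{lemma}

\begin{proof}
We may assume $\eta D<\frac12$, as otherwise both claims are trivial. Averaging (P1) over $x$ gives $2^{-L}\le\eta$. Hence $\zeta=2^{\sigma-L}$ satisfies $\zeta\le\eta D<\frac12$.

Take disjoint $Y,Z\subseteq[m]$ with $|Y|=r+h$ and $|Z|=\sigma-h$. Place the system on $Y$, and let $Q=V_{Y\cup Z}$, so that $|Q|=2^rD$. Define
\[
T_E=Y\setminus E\quad(E\in\cE),\qquad U_I=(Y\setminus I)\cup Z\quad(I\in\cI),
\]
and call these families $\cT$ and $\cU$. Each $T_E$ has order $r$. Each $U_I$ has order $r+\sigma-L<r$, with $\zeta_{U_I}=\zeta$ and $V_{U_I}=\{x\in Q:x_I=0\}$.

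\noindent\underline{An achievable vector:}
Give rate $\Pr[I]/(1+\eta)$ to $V_{U_I}$. For each pair $(E,F)$, give rate $2\Pr[(E,F)]/(1+\eta)$ to each of the $D/2$ cosets of $V_{T_E}$ in $Q$ on which $\sum_{i\in F}x_i=1$. Also give rate $\Pr[(E,F)]$ to each of the $d-D$ cosets of $V_{T_E}$ outside $Q$. The load is at most $1$ in $Q$ by (P1), and it is exactly $1$ outside $Q$. The resulting $\bl\in\cS$ satisfies
\begin{equation}\label{eq:point}
\lambda(\cT)\ge d-\eta D,\qquad\lambda(\cU)\ge1-\eta.
\end{equation}
Since $\lambda_{U_I}^{\max}\le(d+2)/(2-\zeta)$, we obtain
\[
d\bigl(\varphi_1(\bl)-1\bigr)\ge-\eta D+(1-\eta)(2-\zeta)\frac d{d+2}\ge\frac{2d}{d+2}-\eta D-\zeta-2\eta.
\]
This proves the claim about $\gamma_1$.

\noindent\underline{An inequality for $t$ symbols:}
Let $\kappa=\frac{2K}{D+2K}$ and $c=(2-\zeta)(1-\kappa)$. We show that
\begin{equation}\label{eq:local}
\lambda'(\cT)+c\,\lambda'(\cU)\le d+\eta D,\qquad\forall\bl'\in\cB_t.
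\end{equation}
It suffices to treat $\bl'\in\cS$ with at most $t$ nonzero coordinates. Let $\cE'$ and $\cI'$ index its nonzero coordinates in $\cT$ and $\cU$, and take $W\subseteq V_Y$ from (P2). Let $\nu$ be the distribution on $Q$ obtained by drawing $W$ and then a uniform point of $W+V_Z$. Set
\[
w(x)=\begin{cases}(1-\kappa+\eta)2^{-r}+\kappa D\,\nu(x),&x\in Q,\\[2pt]2^{-r},&x\notin Q.\end{cases}
\]
The total weight is $d+\eta D$.

Let $R$ recover $s_{T_E}$, where $E\in\cE'$. If $R\not\subseteq Q$, then $w(R)\ge1$ by Lemma~\ref{lem:meet}(a). Suppose that $R\subseteq Q$. With probability at least $1-\eta$ we have $W+V_Z+V_{T_E}=Q$. So Lemma~\ref{lem:meet}(b), applied to the code on $Q$, gives $\nu(R)\ge(1-\eta)/D$. As $|R|\ge2^r$,
\[
w(R)\ge1-\kappa+\eta+\kappa(1-\eta)\ge1.
\]

Now let $I\in\cI'$. Then $w(V_{U_I})\ge\kappa D/K=2(1-\kappa)\ge c$. Every other recovery set for $s_{U_I}$ has at least $(2-\zeta)2^r$ servers, each of weight at least $(1-\kappa)2^{-r}$, so it also has weight at least $c$. Thus~\eqref{eq:dual} gives~\eqref{eq:local}.

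By~\eqref{eq:point} and~\eqref{eq:local}, we have $\gamma_t(d+\eta D)\ge d-\eta D+c(1-\eta)$. Using $\gamma_t\le\frac43$ from Theorem~\ref{thm:upper}, together with $c\le2$ and $D\ge4$, we conclude that
\[
d(\gamma_t-1)\ge c-2\eta-\tfrac73\eta D\ge\frac{2D}{D+2K}-\zeta-3\eta D\ge\frac{2D}{D+2K}-4\eta D.\qedhere
\]
\end{proof}

We give two constructions. The first has $K$ close to $2$, which produces the sharp constant for every $d$.

\begin{lemma}\label{lem:random}
For every $\eta\in(0,\frac12)$ there is $\delta_0>0$ such that every set $Y$ of sufficiently large size $y$ carries a $\bigl(2,\lfloor\delta_0y\rfloor,\frac2{1-\eta},\eta\bigr)$-system.
\end{lemma}

\begin{proof}
Choose $L\ge6$ with $(2/3)^L\le\eta/4$. Then
\begin{equation}\label{eq:p}
(1-p)^L+4p(1-p)\le1+\eta/4,\qquad0\le p\le1.
\end{equation}
This is immediate for $p\ge\frac13$. For $p\le\frac13$ we have $(1-p)^3\le1-2p$, so $(1-p)^L\le(1-2p)^2=1-4p(1-p)$.

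Put $C=\lceil(12/\eta)^2\rceil$ and $\alpha=\eta/(3L)$. Draw $2Cy$ independent uniform tuples from $Y^L$. Color the first $Cy$ of them red and the others blue. Let $\Gamma$ be the bipartite multigraph joining each tuple to its $L$ entries. For large $y$, the following three statements hold together with positive probability.

(i) \emph{For every $x\in\F^Y$, the fraction of red tuples on which $x$ vanishes, plus twice the fraction of blue tuples whose first two entries receive different values, is at most $1+\eta/2$.} If $x$ has weight $py$, the two fractions have means $(1-p)^L$ and $2p(1-p)$. By Hoeffding's inequality, each exceeds its mean by $\eta/12$ with probability at most $e^{-2y}$. By~\eqref{eq:p} and a union bound over $x$, the statement fails with probability $o(1)$.

(ii) \emph{$\Gamma$ has at most $\sqrt y$ cycles of length less than $1/\alpha$, where a double edge counts as a cycle.} The expected number of cycles of length $2j$ is at most $(2Cy)^jL^{2j}y^{-j}=(2CL^2)^j$. By Markov's inequality, the statement fails with probability $o(1)$.

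(iii) \emph{Any $j\le\delta_0y$ tuples contain at least $(L-1-\alpha)j$ distinct elements.} If $j$ tuples violate this, then more than $(1+\alpha)j$ of their $Lj$ entries repeat an earlier entry. For $\delta_0\le1/L$, the failure probability is therefore at most
\[
\sum_{1\le j\le\delta_0y}\Bigl(\frac{2eCy}j\Bigr)^j2^{Lj}\Bigl(\frac{Lj}y\Bigr)^{(1+\alpha)j}\le\sum_{j\ge1}\bigl(2eC\,2^LL^2\delta_0^{\alpha}\bigr)^j.
\]
We choose $\delta_0$ so that this is at most $\frac12$.

Fix such an outcome, and delete one tuple from each cycle in (ii). The remaining tuples have distinct entries. Let $\cI$ consist of the entry sets of the remaining red tuples. Let $\cE$ consist of the pairs formed by the first two entries of the remaining blue tuples. The deletions change the fractions in (i) by $o(1)$, uniformly in $x$. So (P1) holds with uniformly chosen tuples and $F=E$.

For (P2), take one tuple for each member of $\cE'\cup\cI'$, and let $\Gamma'$ be the graph formed by the edges of these tuples. We claim that every subgraph $H$ of $\Gamma'$ with $v\ge1$ vertices has at most $(1+3\alpha)(v-1)$ edges. We may assume that $H$ contains a cycle and has no isolated vertex, so $v\ge1/\alpha$. Suppose that $H$ contains $j$ tuples. Adding a missing edge at one of them adds at most one vertex. Adding all such edges and applying (iii) shows that the number of edges of $H$ exceeds $v$ by at most
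\[
Lj-j-(L-1-\alpha)j=\alpha j\le\alpha v.
\]
Finally, $(1+\alpha)v\le(1+3\alpha)(v-1)$ because $\alpha v\ge1\ge3\alpha$. This proves the claim.

By Edmonds' theorem~\cite{edmonds}, a nonnegative vector on the edges of a graph is a convex combination of forests if and only if every set of $v\ge1$ vertices spans total value at most $v-1$. Hence some random forest in $\Gamma'$ contains each edge with probability $1/(1+3\alpha)$. Call a tuple \emph{intact} if all its edges lie in this forest. Each tuple is intact with probability at least $1-3\alpha L=1-\eta$.

Let $W$ be the space of vectors that are constant on every intact red tuple. It contains the all-one vector, so a uniform $x\in W$ vanishes on a given intact red tuple with probability $\frac12$. Two entries of an intact blue tuple cannot be connected through intact red tuples, since this would close a cycle in the forest. So they can be assigned values independently in $W$. This proves (P2).
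\end{proof}

The second construction is explicit. It allows far more symbols when $d$ is large.

\begin{lemma}\label{lem:explicit}
For all integers $g,t\ge1$, every set $Y$ of size $y\ge8g$ carries a $(2g,\,t,\,2t4^g,\,2\cdot8^{-g})$-system.
\end{lemma}

\begin{proof}
Let $\cI=\{Y\}$, and let $\cE$ consist of all $2g$-subsets of $Y$. Draw $2g$ independent uniform elements of $Y$, and let $F$ be the set of elements drawn an odd number of times. If $F$ is empty, the draws can be split into equal pairs. Hence
\[
q=\Pr[F=\emptyset]\le\frac{1\cdot3\cdots(2g-1)}{y^g}\le\Bigl(\frac gy\Bigr)^g\le8^{-g}.
\]
Condition on $F\ne\emptyset$, and let $E$ be any member of $\cE$ containing $F$. The left side of (P1) equals $1$ at $x=0$. At a vector of weight $py>0$ it equals
\[
\frac{1-(1-2p)^{2g}}{1-q}\le1+2q.
\]

For (P2), choose an integer $b$ with $t4^g\le2^b<2t4^g$, and draw independent uniform vectors $u_i\in\F^b$ for $i\in Y$. The vectors indexed by a given $E$ are linearly dependent with probability less than $4^g2^{-b}\le1/t$. So we can fix a choice for which they are independent for all $E\in\cE'$. The subspace $W=\{(\langle u_i,z\rangle)_{i\in Y}:z\in\F^b\}$ projects onto $\F^E$ for each such $E$. A uniform point of $W$ is zero with probability at least $2^{-b}$.
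\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We treat the two terms in~\eqref{eq:tau} separately, and take the smaller of the two values of $\delta$.

\textbf{Case 1:} $1\le t\le\delta r$. Fix a power of two $D_0\ge16/\varepsilon$. Let $D=\min\{d,D_0\}$ and $\eta=\varepsilon/(12D_0)$. Since $r\ge1/\delta$, for small enough $\delta$ Lemma~\ref{lem:random} gives a $(2,t,\frac2{1-\eta},\eta)$-system on $r+2$ elements. By Lemma~\ref{lem:transfer},
\[
d(\gamma_t-1)\ge\frac{2D}{D+4}-2\eta-4\eta D\ge\frac{2D}{D+4}-\frac\varepsilon2\ge\frac{2d}{d+4}-\varepsilon.
\]
The last step holds because either $D=d$ or $\frac{2D}{D+4}\ge2-\frac8{D_0}$. The same system with $t=1$ gives the bound on $\gamma_1$.

\textbf{Case 2:} $1\le t\le\delta\min\{d^{1/3},2^{r/6}\}$. Fix an integer $j$ with $2^j\ge16/\varepsilon$, and let $\delta\le\varepsilon2^{-j}/32$. Put $g=\lfloor\min\{(m-r)/3,\,r/6\}\rfloor$. Then $1\le t\le2\delta\,2^g$, so $g\ge j$. Hence $\sigma=3g-j$ satisfies $2g\le\sigma\le m-r$. Also $r+2g\ge8g$, so Lemmas~\ref{lem:explicit} and~\ref{lem:transfer} apply and give
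\[
d(\gamma_t-1)\ge2-\frac{4K}D-4\eta D=2-8t\,2^{j-g}-8\cdot2^{-j}\ge2-\varepsilon.\qedhere
\]
\end{proof}

Theorem~\ref{thm:upper}, together with Theorem~\ref{thm:lower} for $d=4$ and $r\to\infty$, determines the worst-case factors.

\begin{corollary}\label{cor:worst}
Over all $r\ge1$ and $m\ge r+2$, we have $\sup\gamma_1=\frac43$, and $\sup\gamma_t=\frac54$ for every fixed $t\ge2$.
\end{corollary}

\begin{example}
For $\RM(r,2r)$ we have $d=\sqrt n$ and $\tau\ge n^{1/12}$. Hence $\gamma_t-1=(2-o(1))/\sqrt n$ for all $1\le t=o(n^{1/12})$. In this range the error of $\cB_t$ is asymptotically equal to that of the simplex $\cB_1$.
\end{example}

\subsection{The Number of Symbols Needed for a Better Approximation}

The range of $t$ in Theorem~\ref{thm:lower} is limited by the next bound. Its proof is the sampling argument of Alth\"ofer~\cite{althofer} and of Lipton and Young~\cite{ly}.

\begin{theorem}\label{thm:sample}
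For all $m\ge r+2$ and $t\ge1$, we have $\gamma_t\le1+2\sqrt{dm/t}$.
\end{theorem}

\begin{proof}
Put $z=\sqrt{dm/t}$. By Theorem~\ref{thm:upper} we may assume $z\le1$. Take an allocation serving $\bl\ne0$, with total rate $\Lambda\le d+1$. Draw $t$ independent pairs $(T,R)$ with probabilities $\lambda_{T,R}/\Lambda$, and give each draw the rate $b=\Lambda/t$. The resulting demand vector $\bl'$ has at most $t$ nonzero coordinates and has mean $\bl$. If $M$ is the largest resulting load, then $\bl'/M\in\cS$. By convexity, $\varphi_t(\bl)\le\mathbb E\,\varphi_t(\bl')\le\mathbb EM$.

The load of server $x$ is $bN_x$, where $N_x$ is binomial with mean at most $1/b$. So $\mathbb Ee^{zN_x}\le\exp((e^z-1)/b)$. Summing over $x$ and applying Jensen's inequality gives $z\,\mathbb EM\le b\ln n+e^z-1$. Since $(d+1)\ln2\le d$, we have $b\ln n\le z^2$. Also $e^z-1\le z+z^2$, and thus $\mathbb EM\le1+2z$.
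\end{proof}

\begin{corollary}\label{cor:threshold}
Fix $\varepsilon\in(0,1)$, and let $t_\varepsilon$ be the least $t$ with $\gamma_t\le1+\varepsilon/d$. There is $\delta=\delta(\varepsilon)>0$ such that, for all $m\ge r+2$,
\[
\delta\tau<t_\varepsilon\le\lceil4d^3m/\varepsilon^2\rceil.
\]
In particular, as $n\to\infty$, we have $t_\varepsilon=\Theta(\log n)$ if $d$ is fixed, and $t_\varepsilon=(d\log n)^{\Theta(1)}$ if $r=\Omega(m)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:sample}. For the lower bound, apply Theorem~\ref{thm:lower} with $(1-\varepsilon)/2$ in place of $\varepsilon$, and note that $\frac2{d+4}\ge\frac1d$. If $r\ge cm$ with $0<c<1$, then $\tau\ge\max\{cm,d^{c/6}\}$.
\end{proof}

\subsection{The Number of Symbols Needed for the Exact Region}

For fixed $d$, logarithmically many symbols give any constant accuracy. Equality $\cB_t=\cS$ needs exponentially more.

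\begin{theorem}\label{thm:exact}
For all sufficiently large $r$ and all $m\ge r+2$, the polytope $\cS$ has a vertex with $\Omega(2^r/\sqrt r)$ nonzero coordinates. In particular, for fixed $d$, the equality $\cB_t=\cS$ requires $t=\Omega(n/\sqrt{\log n})$.
\end{theorem}

\begin{proof}
Let $y\le r+2$ be the largest integer with $y\equiv3\pmod4$. Put $Y=[y]$, $P=[r+2]$, $\ell=(y+1)/2$ and $N=\binom y\ell$. Note that $\ell$ is even. Let $\cT$ consist of the sets $P\setminus E$ for the $2$-subsets $E$ of $Y$, and let $\cU$ consist of the $\ell$-subsets of $Y$. We study the maximizers of $\lambda(\cT\cup\cU)$.

Let $\cM$ be the set of vectors of weight $\ell$ in $V_Y$, and let $\cM_0=\cM\cup\{0\}$. For $J\subseteq Y$, write $\chi_J(x)=(-1)^{\sum_{i\in J}x_i}$. On $\cM_0$ we have $\chi_J=\chi_{Y\setminus J}$. We need the standard Krawtchouk estimate
\begin{equation}\label{eq:bias}
\bigl|\mathbb E_{x\in\cM}\,\chi_J(x)\bigr|\le1/\ell,\qquad J\ne\emptyset,Y.
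\end{equation}
To prove it, we may assume that $|J|=2a$ with $1\le a\le\ell-1$. Append a zero coordinate to the vectors of $\cM$. Together with their complements they form all vectors of length $2\ell$ and weight $\ell$, and complementing does not change $\chi_J$. By symmetry, the mean is the coefficient of $z^{2a}$ in $(1-z)^\ell(1+z)^\ell$ divided by $\binom{2\ell}{2a}$. Its absolute value is $\binom\ell a/\binom{2\ell}{2a}\le1/\binom\ell a\le1/\ell$.

\noindent\underline{Upper bound:}
Let $\omega=\frac{4y}{(y+1)N}$, and set
\[
w(x)=\begin{cases}1-\omega,&x=0,\\ \omega,&x\in\cM,\\ 0,&x\in V_P\setminus\cM_0,\\ 2^{-r},&x\notin V_P.\end{cases}
\]
For a pair $E\subseteq Y$, the value of $x_E$ splits $\cM_0$ into four \emph{cells}. Each of the cells $01$, $10$, $11$ contains a fraction $\frac{y+1}{4y}$ of $\cM$, and so has weight $1$. The cell $00$ has weight $2-o(1)$ as $r\to\infty$.

We claim that every recovery set $R$ for a symbol in $\cT\cup\cU$ has $w(R)\ge1$. We also claim that equality is possible only in the following situations:
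\begin{itemize}
\item $R\cap\cM_0$ is empty;
\item the symbol is $P\setminus E$, and $R\cap\cM_0$ is one of the cells $01$, $10$, $11$ of $E$;
\item the symbol is $U\in\cU$, and $R\cap\cM_0=\{0,1_U\}$, where $1_U$ is the vector with support $U$.
\end{itemize}
If $R\not\subseteq V_P$, this follows from Lemma~\ref{lem:meet}(a). So let $R\subseteq V_P$. The dual of $\RM(r,r+2)$ is $\RM(1,r+2)$. Hence the indicators of two recovery sets in $V_P$ for the same symbol differ by an affine function.

\textbf{Case 1:} The symbol is $P\setminus E$, with $E=\{i,j\}$. On $V_Y$, the indicator of $R$ is $x_ix_j+\sum_{u\in J}x_u$ plus a constant, for some $J\subseteq Y$. If $J$ or $Y\setminus J$ is contained in $E$, then $R\cap\cM_0$ consists of one or three cells, and the claim holds. Otherwise, expand
\[
(-1)^{x_ix_j}=\tfrac12\bigl(1+\chi_{\{i\}}+\chi_{\{j\}}-\chi_E\bigr),
\]
multiply by $\chi_J$, and apply~\eqref{eq:bias} to the four terms. This shows that $R$ contains at least a fraction $\frac12-\frac1\ell$ of $\cM$, so $w(R)\ge2-o(1)$.

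\textbf{Case 2:} The symbol is $U\in\cU$. Here $V_U\cap\cM_0=\{0,1_U\}$, which has weight $1$. On $V_Y$, the indicators of $R$ and $V_U$ differ by $\sum_{u\in J}x_u$ plus a constant. If $J\in\{\emptyset,Y\}$, then $R\cap\cM_0$ is either $\{0,1_U\}$ or its complement in $\cM_0$, which has weight $4-o(1)$. Otherwise~\eqref{eq:bias} gives $w(R)\ge2-o(1)$.

This proves the claim. By~\eqref{eq:dual}, we have $\lambda(\cT\cup\cU)\le w(\F^m)$ on $\cS$.

\noindent\underline{Achievability:}
Give rate $1/N$ to each $V_U$ with $U\in\cU$. Put $\rho=\frac{1-1/N}{(y-1)\ell^2}$. For each pair $E\subseteq Y$, give rate $y\rho$ to each of the two cosets of $V_{P\setminus E}$ in $V_P$ with $x_E\in\{01,10\}$, and rate $2\rho$ to the one with $x_E=11$. Outside $V_P$, give rate $1$ to every coset of $V_T$ for one fixed $T\in\cT$.

A point of $V_P$ with $j$ ones in $Y$ has load at most
\[
\pi_j+\rho\bigl(yj(y-j)+j(j-1)\bigr)=\pi_j+\Bigl(1-\frac1N\Bigr)\Bigl(1-\bigl(1-\tfrac j\ell\bigr)^2\Bigr),\qquad\pi_j=\binom\ell j\Big/\binom yj,
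\]
with equality on $V_Y$. This expression equals $1$ for $j\in\{0,\ell\}$, and it is at most $1$ for $j>\ell$. It is also at most $1$ for $0<j<\ell$ and large $r$, since
\[
\pi_j\le(2/3)^j\le\ell^{-2j/(\ell-1)}\le(1-j/\ell)^2.
\]
The last step uses the concavity of $\ln(1-j/\ell)$ on $[0,\ell-1]$. So we have an allocation. It uses only sets of weight $1$, and it fully loads every server of positive weight. Hence it attains $\lambda(\cT\cup\cU)=w(\F^m)$.

\noindent\underline{Counting symbols:}
Let $\bl$ be a vertex of $\cS$ maximizing $\lambda(\cT\cup\cU)$, and fix an allocation serving it. Equality holds in~\eqref{eq:dual}. So the sets used for $\cT\cup\cU$ are of the three kinds listed above, and they fully load $\cM_0$. For $x=1_U\in\cM$, let $A(x)$ be the total rate of the sets of the third kind used for $s_U$. The load at the origin gives $\sum_{x\in\cM}A(x)=1$. The load at $x\in\cM$ shows that $1-A(x)$ is a linear combination of indicators of cells. Thus $A$ is a nonzero function on $\cM$ given by a real polynomial of degree at most $2$.

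We finish with a known fact about polynomials on slices (see~\cite{abss}). If $s\le\ell\le y-s$, then a polynomial $A$ of degree at most $s$ that does not vanish on all vectors of length $y$ and weight $\ell$ is nonzero on at least $\binom{y-2s}{\ell-s}$ of them. Indeed, this is clear if $A$ is constant on these vectors. Otherwise, swapping some two coordinates, say the first two, changes one of its values. Then $A(1,0,x')-A(0,1,x')$ has degree at most $s-1$ and does not vanish on all $x'$ of length $y-2$ and weight $\ell-1$. Each $x'$ where it is nonzero gives a different point where $A$ is nonzero, so the fact follows by induction on $s$.

Taking $s=2$, we find that $\lambda_U\ge A(1_U)>0$ for at least $\binom{y-4}{\ell-2}=\Omega(2^r/\sqrt r)$ sets $U$. A vertex of $\cS$ lies in $\cB_t$ only if it has at most $t$ nonzero coordinates, which gives the last statement.
\end{proof}

\begin{remark}
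Two questions remain open. Corollary~\ref{cor:threshold} does not determine the exponent of $d$ in $t_\varepsilon$. Also, our lower bounds need $r$ to be large compared with a function of $t$. They do not decide whether $t_\varepsilon$ is bounded when $r$ is fixed and $m\to\infty$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{aktas} M.~Akta\c{s}, G.~Joshi, S.~Kadhe, F.~Kazemi, and E.~Soljanin, ``Service rate region: A new aspect of coded distributed system design,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~12, pp.~7940--7963, 2021.

\bibitem{mds} H.~Ly and E.~Soljanin, ``Service rate regions of MDS codes and fractional matchings in quasi-uniform hypergraphs,'' \emph{IEEE Trans. Inf. Theory}, 2026.

\bibitem{hamming} P.~Choudhary and M.~Bhaintwal, ``The service rate region of Hamming codes,'' arXiv:2509.22898, 2025.

\bibitem{kks} F.~Kazemi, S.~Kurz, and E.~Soljanin, ``A geometric view of the service rates of codes problem and its application to the service rate of the first order Reed-Muller codes,'' in \emph{Proc. IEEE ISIT}, 2020, pp.~66--71.

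\bibitem{plotkin} P.~Choudhary and M.~Bhaintwal, ``Recovery set structures and service rates of codes obtained by the Plotkin-type construction,'' arXiv:2610.01900, 2026.

\bibitem{lsl} H.~Ly, E.~Soljanin, and V.~Lalitha, ``On the service rate region of Reed-Muller codes,'' in \emph{Proc. IEEE ISIT}, 2025. Extended version: arXiv:2501.13105.

\bibitem{ysz} C.~Yu, L.~Sun, and Y.~Zhang, ``New results towards the characterization of service rate region of Reed-Muller codes,'' arXiv:2608.00810, 2026.

\bibitem{ablt} S.~Arora, B.~Bollob\'as, L.~Lov\'asz, and I.~Tourlakis, ``Proving integrality gaps without knowing the linear program,'' \emph{Theory of Computing}, vol.~2, pp.~19--51, 2006.

\bibitem{stt} G.~Schoenebeck, L.~Trevisan, and M.~Tulsiani, ``Tight integrality gaps for Lov\'asz-Schrijver LP relaxations of vertex cover and max cut,'' in \emph{Proc. ACM STOC}, 2007.

\bibitem{cmm} M.~Charikar, K.~Makarychev, and Y.~Makarychev, ``Integrality gaps for Sherali-Adams relaxations,'' in \emph{Proc. ACM STOC}, 2009.

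\bibitem{dmw} S.~S.~Dey, M.~Molinaro, and Q.~Wang, ``How good are sparse cutting-planes?'' arXiv:1405.1789, 2014.

\bibitem{ms} F.~J.~MacWilliams and N.~J.~A.~Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{edmonds} J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Math. Programming}, vol.~1, pp.~127--136, 1971.

\bibitem{althofer} I.~Alth\"ofer, ``On sparse approximations to randomized strategies and convex combinations,'' \emph{Linear Algebra Appl.}, vol.~199, pp.~339--355, 1994.

\bibitem{ly} R.~J.~Lipton and N.~E.~Young, ``Simple strategies for large zero-sum games with applications to complexity theory,'' in \emph{Proc. ACM STOC}, 1994.

\bibitem{abss} P.~Amireddy, A.~R.~Behera, S.~Srinivasan, and M.~Sudan, ``A near-optimal polynomial distance lemma over Boolean slices,'' in \emph{Proc. ICALP}, 2025.

\end{thebibliography}

\end{document}
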